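# Merit-Based Envy-Free Matching with Few Tied Courses

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain, Jha and Solanki introduced MEFE-Matching, the problem of staffing $n$ courses from $m$ teaching assistants (TAs) so that every course reaches a given average utility and no TA has merit-based envy. Their fixed-parameter algorithm for the parameter $n$ needs constant capacities, a constant number of values per course, distinct grades, and tie-free TA utilities. We give algorithms that accept every instance and are exponential only in the *tied courses*, those that some TA values positively and equally with another course.

Suppose there are $s\ge2$ tied courses, with $q$ seats in total and at most $\tau$ distinct positive values each. Up to polynomial factors, we solve the problem exactly in time $s^{O(q)}$ and also in time $q^{O(\tau s)}$. We approximate the utility threshold within $1-\varepsilon$ in time $q^{O(s/\varepsilon)}$. The main tool is a small, deterministically constructed family of tie-breaking rules, obtained from linear programming duality.

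We complement this by proving W[1]-hardness in $n$ for binary course valuations, and a dichotomy for subgraph-closed classes of tie graphs. These results answer both open questions of Jain et al.

## 1 Introduction

A department that staffs its courses has to satisfy two groups. Instructors want a capable team, and an applicant objects to losing a preferred course to somebody whose grade in it is no better. Jain, Jha and Solanki [JJS25] turned these demands into a matching problem.

Several of their algorithms require each applicant to rank the courses strictly. This requirement fails as soon as, say, a course runs in two sections and applicants do not mind which one they get. Breaking such ties arbitrarily can destroy every solution, while trying all ways of breaking them takes time exponential in the number of applicants. We show that far fewer ways suffice.

**Mathematical Formulation.** There is a set $X$ of $n$ courses, a set $T$ of $m$ TAs, and a rational threshold $k$. TA $t$ has utilities $u_t\colon X\to\mathbb Z_{\ge0}$ and grades $g_t\colon X\to\mathbb Q_{\ge0}$, and we put $u_t(\emptyset)=0$. Course $x$ has a capacity $c_x\ge1$ and values $v_x\colon T\to\mathbb Z_{\ge0}$, extended additively to sets. We have $v_x(t)>0$ exactly when $u_t(x)>0$, and call such a pair *acceptable*.

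A matching $\mu\colon T\to X\cup\{\emptyset\}$ is *feasible* if it uses only acceptable pairs and gives each course $x$ exactly $c_x$ TAs. A feasible matching is a *solution* if it meets two conditions.

- **Satisfaction of courses.** Every course $x$ has $v_x(\mu^{-1}(x))\ge kc_x$.
- **Merit-based envy-freeness.** No TA envies another. Here $t$ *envies* a TA $t'$ assigned to $x$ if $u_t(x)>u_t(\mu(t))$ and $g_t(x)\ge g_{t'}(x)$.

MEFE-Matching asks for a solution. A *$(1-\varepsilon)$-approximation algorithm*, for $0<\varepsilon<1$, either correctly reports that there is none or returns a solution for the threshold $(1-\varepsilon)k$. Feasibility and envy-freeness are never relaxed.

**Significance of our Parameters.** Join two distinct courses $x,x'$ by an edge if $u_t(x)=u_t(x')>0$ for some TA $t$. These edges and their endpoints form the *tie graph*, whose vertex set $S$ consists of the *tied courses*. Put
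$$s=|S|,\qquad q=\sum_{x\in S}c_x,\qquad C=\sum_{x\in X}c_x .$$
Let $\tau$ be the largest number of distinct positive values used by a tied course.

The parameters $s,q,\tau$ place no restriction on the number, capacities or values of the other courses. They also do not limit equal grades, or the number of TAs who have a tie.

**Our Contribution.** The result we improve is [JJS25, Theorem 10]. It states that MEFE-Matching is fixed-parameter tractable in $n$ under four assumptions:

1. Capacities are constant.
2. Every course uses a constant number of values.
3. Grades within a course are distinct.
4. There are no tied courses.

Its companion, [JJS25, Theorem 11], drops the second assumption at the price of approximation. Recent work of Csáji and Sun [CS26] makes the first two assumptions unnecessary, provided the last two hold. Our algorithms need none of the four. Table 1 compares the bounds. The notation $O^*$ hides a fixed polynomial in the input size.

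**Hardness Results.** The problem is W[1]-hard in $n$ even with binary course valuations, distinct grades, and a tie graph that is a matching or a star (**Theorem 1**). The same holds for approximating the threshold within any factor.

**Polynomial Time Algorithms.** Instances without tied courses are solvable in polynomial time, whatever the grades (**Theorem 2**). For constant $s$ there is a pseudo-polynomial algorithm and a fully polynomial approximation scheme (**Theorem 3**). Unless P = NP, no subgraph-closed class of tie graphs with unbounded $s$ admits either (**Corollary 1**).

**Parameterized (Approximation) Algorithms.** Our main result, **Theorem 4**, gives exact algorithms with running times $O^*(s^{O(q)})$ and $O^*(q^{O(\tau s)})$, and a $(1-\varepsilon)$-approximation in time $O^*(q^{O(s/\varepsilon)})$. It implies each of Theorems 5–11 of [JJS25].

The base of the last two bounds is $q$ rather than $m$. For example, with constant $\tau$ we handle $O(\log m/\log\log m)$ tied courses of polylogarithmic capacity in polynomial time. The method also finds a maximum weakly stable matching when only residents have ties (**Corollary 2**). Finally, **Theorem 5** solves every instance in time $O^*(2^{O(C)})$, improving the $O^*(m^m)$ bound of [JJS25, Theorem 9].

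Jain et al. asked whether their algorithms need distinct grades. Theorem 2 shows that the assumption can be dropped. They also asked for the complexity in $n$ when only one of the first two assumptions holds. Without tied courses, both cases are polynomial. With tied courses, constant capacities give time $O^*(2^{O(n)})$. A constant number of values gives time $O^*(m^{O(n)})$, and that case is W[1]-hard.

| Restrictions | Guarantee | Result, up to polynomial factors | Source |
|---|---|---|---|
| Assumptions 1–4 | exact | $2^{O(n)}$ | [JJS25] |
| Assumptions 3, 4 | exact | polynomial | follows from [CS26] |
| Assumption 4 | exact | polynomial | Theorem 2 |
| none | $1-\varepsilon$ | $(m/\varepsilon)^{O(s)}$ | Theorem 3 |
| none | exact | $s^{O(q)}$ and $q^{O(\tau s)}$ | **Theorem 4** |
| none | $1-\varepsilon$ | $q^{O(s/\varepsilon)}$ | **Theorem 4** |
| none | exact | $2^{O(C)}$ | Theorem 5 |
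| Assumptions 2, 3 | any factor | W[1]-hard in $n$ | Theorem 1 |

*Table 1: Earlier and new results.*

**Related Work.** When neither utilities nor grades have ties, the feasible envy-free matchings are the stable matchings [GS62] that fill every course. Csáji and Sun [CS26] optimize arbitrary per-institution objectives over stable matchings with strict preferences, which covers this case. Theorem 2 is a modest extension that we use as a subroutine. It combines forced rejections, as in their work, with the treatment of equal scores known from super-stability [IMS00] and stable score-limits [BK15].

For weak stability with ties, Marx and Schlotter [MS10] studied the number and the lengths of ties as parameters. The number of ties can be unbounded when $s$ and $q$ are constant. Boehmer and Heeger [BH20] proved that finding a stable matching that covers all residents is W[1]-hard in the number of hospitals. Theorem 1 is an analogue, proved by a reduction that controls the tie graph. Miyazaki and Tamaki [MT26] gave a single-exponential algorithm for maximum stable marriage with ties, and Theorem 5 adapts their enumeration idea.

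Theorem 4 uses colour coding [AYZ95, NSS95] and the rounding of Shmoys and Tardos [ST93]. It also uses a fact familiar from online allocation [DH09, AWY14]: under a generic objective, dual prices determine all but a few decisions. Our addition is to combine this fact with hashing. This lets us list the prices without knowing which TAs will take the tied seats, or which courses will be open to them.

We do not rely on the proofs of [JJS25, Theorems 8 and 10], whose reductions overlook envy between TAs of different values. Take one course with one seat and $k=2$, a TA of grade 2 and value 1, and a TA of grade 1 and value 2. This is a no-instance, but those reductions omit the first TA from the seat's list and accept. Both statements are nevertheless true, by Theorem 2.

## 2 Preliminaries

We assume $C\le m$, since otherwise no matching is feasible. Thus either $s=0$ or $2\le s\le q\le m$. We may assume that the input threshold satisfies $k\ge1$, because acceptable pairs have value at least 1.

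We use the standard description of envy-freeness by cutoffs; see [BS99, AL16]. Given $p\in(\mathbb Q\cup\{\infty\})^X$, TA $t$ is *eligible* for $x$ if $u_t(x)>0$ and $g_t(x)\ge p_x$. Her *demand* $D_t(p)$ consists of the courses of maximum utility among those for which she is eligible. A matching *respects* $p$ if it assigns every TA with nonempty demand to a course in her demand, and assigns nobody else. For a feasible matching $\mu$, let $p^\mu_x$ be the lowest grade in $x$ of a TA assigned to $x$.

**Lemma 1.** *A matching that respects some cutoff vector is envy-free. A feasible envy-free matching $\mu$ respects $p^\mu$.*

*Proof.* Suppose $\mu$ respects $p$, and $t$ envies a TA $t'$ assigned to $x$. Then $g_t(x)\ge g_{t'}(x)\ge p_x$. So $t$ is eligible for a course better than $\mu(t)$, a contradiction.

For the second statement, every assigned TA is eligible for her own course under $p^\mu$. A TA who was eligible for a course better than her assignment would envy its lowest-graded member. ∎

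Our approximation algorithms use the rounded values
$$w_x(t)=\min\{\lfloor Jv_x(t)/k\rfloor,\ Jc_x\},\qquad J=\lceil 2/\varepsilon\rceil .$$
For every set $A$ of $c_x$ TAs,
$$v_x(A)\ge \tfrac kJ\,w_x(A),\qquad\text{and}\qquad v_x(A)\ge kc_x\ \Longrightarrow\ w_x(A)\ge (J-1)c_x. \tag{1}$$
The implication holds because either some member of $A$ has rounded value $Jc_x$, or each member loses less than 1 in the rounding.

For background on parameterized complexity, see [CFK+15].

## 3 Hardness Results

We reduce from Multicolored Clique. The input is a graph $G$ with parts $V_1,\dots,V_\kappa$, and the task is to find a clique with one vertex in each part. The problem is NP-hard and W[1]-hard in $\kappa$, by a polynomial reduction from Clique that preserves $\kappa$ [CFK+15].

**Theorem 1.** *MEFE-Matching is NP-complete and W[1]-hard in $n$, even when course valuations are binary, $k=1$, grades within each course are distinct, each TA accepts at most four courses, and the tie graph is a matching. The same holds with a star in place of the matching. In either case, an $f(n)\,m^{o(n)}$-time algorithm would give an $f'(\kappa)\,|V(G)|^{o(\kappa)}$-time algorithm for $\kappa$-Clique.*

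*Proof.* After adding isolated vertices, identify each $V_i$ with $\{0,\dots,N\}$, where $N\ge1$. Let $Y=\{x_i,\bar x_i: i\in[\kappa]\}$. Consider the following *clauses* on a function $\ell\colon Y\to\mathbb Z_{\ge0}$.

- (I) For each $i$ and each $0\le a<N$:
$$\ell(x_i)>a\ \ \vee\ \ \ell(\bar x_i)>N-1-a.$$
- (II) For each non-adjacent pair $a\in V_i$, $b\in V_j$ with $i<j$:
$$\ell(x_i)>a\ \ \vee\ \ \ell(\bar x_i)>N-a\ \ \vee\ \ \ell(x_j)>b\ \ \vee\ \ \ell(\bar x_j)>N-b .$$

Call $\ell$ *good* if it satisfies all clauses and $\sum_{x\in Y}\ell(x)\le\kappa N$.

The clauses (I) hold exactly when $\ell(x_i)+\ell(\bar x_i)\ge N$ for all $i$. Hence a good function has $\ell(x_i)+\ell(\bar x_i)=N$ for all $i$. Under these equalities, a clause (II) fails exactly when $\ell(x_i)=a$ and $\ell(x_j)=b$. So a good function exists if and only if $G$ has a multicolored clique.

Let $R$ be the number of clauses and let $W=2\kappa R$. Every $x\in Y$ becomes a course of capacity $NW+R$, and we add a course $z$. There are three kinds of TAs. Unspecified utilities are 0.

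- *Level TAs.* For each $x\in Y$, the TAs $t_{x,1},\dots,t_{x,(N+1)W}$ have utility 2 for $x$ and utility 1 for $z$.
- *Clause TAs.* Each clause has one TA, with distinct positive utilities for the courses occurring in it.
- *Fillers.* In the matching version, each $i$ has $NW$ TAs with utility 1 for both $x_i$ and $\bar x_i$. In the star version, we add a course $z_0$ of capacity $\kappa NW$, and each $x\in Y$ has $NW$ TAs with utility 1 for both $x$ and $z_0$.

Set
$$c_z=2\kappa(N+1)W-\kappa NW-(2\kappa-1)R>0 .$$
In both versions, the total capacity now equals the number of TAs. Every course gives value 1 to its acceptable TAs, and $k=1$.

Grades within each course are distinct. In a course $x\in Y$, the order of decreasing grade starts with its fillers and continues with $t_{x,1},t_{x,2},\dots$. The TAs of clauses containing the inequality $\ell(x)>a$ are inserted directly after $t_{x,(a+1)W}$. The remaining grades are arbitrary.

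**Lemma 2.** *The constructed instance has a solution if and only if a good function exists.*

*Proof.* Let $\ell$ be good. Send each clause TA to her favourite course among those whose inequality in her clause is true. Suppose $x$ receives $R_x\le R$ clause TAs. Give $x$ also its first $\ell(x)W+R-R_x$ level TAs and $(N-\ell(x))W$ fillers. This fills $x$.

In the matching version, the two courses of each pair use exactly their $NW$ fillers. In the star version, the remaining $\sum_x\ell(x)W=\kappa NW$ fillers fill $z_0$. The remaining level TAs then fill $z$, so the matching is feasible and satisfies all courses.

It remains to rule out envy. Fillers, and level TAs outside $z$, have a top choice. A level TA of $x$ who is sent to $z$ has index greater than $\ell(x)W$. She is therefore graded below all clause TAs assigned to $x$, and also below its fillers and its admitted level TAs. If a clause TA prefers $x$ to her course, then her inequality for $x$ is false, so she comes after $t_{x,(\ell(x)+1)W}$. Since $R<W$, she is graded below everybody assigned to $x$.

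Conversely, let $\mu$ be a solution. It assigns every TA. Let $L_x$ be the number of level TAs assigned to $x\in Y$, and put $\ell(x)=\lfloor L_x/W\rfloor$. Only level TAs accept $z$, so
$$\sum_{x\in Y}L_x=\kappa NW+(2\kappa-1)R<(\kappa N+1)W .$$
Hence $\sum_x\ell(x)\le\kappa N$.

Suppose a clause TA is assigned to $x$, and her inequality for $x$ is $\ell(x)>a$. The TAs $t_{x,1},\dots,t_{x,(a+1)W}$ have higher grades in $x$, which is their unique favourite course. By envy-freeness, all of them are assigned to $x$. Thus $\ell(x)>a$ and the clause holds. So $\ell$ is good. ∎

The construction takes polynomial time and has $n\le2\kappa+2$, which gives all the hardness claims. Membership in NP is immediate. ∎

In these instances every feasible envy-free matching is a solution. The hardness therefore applies to $(1-\varepsilon)$-approximation for every $\varepsilon$.

## 4 Polynomial Time Tractable Cases

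We start with the subroutine for $s=0$. In this case every demand has at most one element. Write $A_x(p)=\{t: D_t(p)=\{x\}\}$.

> **Algorithm 1: Raising cutoffs**
>
> 1. Set $p=0$.
> 2. While some course $x$ has $|A_x(p)|>c_x$, or has $|A_x(p)|=c_x$ and $v_x(A_x(p))<kc_x$:
>    - let $\gamma=\min\{g_t(x):t\in A_x(p)\}$;
>    - raise $p_x$ to the smallest grade in $x$ that exceeds $\gamma$, or to $\infty$ if there is none.
> 3. If $|A_x(p)|=c_x$ for every $x$, return the matching that gives $A_x(p)$ to $x$. Otherwise return NO.

**Theorem 2.** *If there are no tied courses, then Algorithm 1 solves MEFE-Matching in polynomial time, and all solutions assign the same set of TAs.*

*Proof.* Every iteration makes another pair ineligible, so there are at most $nm$ iterations. A returned matching is a solution, by Lemma 1 and the loop condition.

Let $\mu$ be any solution. We claim that $p\le p^\mu$ throughout. Consider an iteration that starts with $p\le p^\mu$, and suppose that $p^\mu_x\le\gamma$. Under $p^\mu$, every TA in $A_x(p)$ is then eligible for $x$ and for no better course. There are no ties, so Lemma 1 gives $A_x(p)\subseteq\mu^{-1}(x)$. Since $|A_x(p)|\ge c_x$, these sets are equal, which contradicts the choice of $x$. Hence $p^\mu_x$ is a grade exceeding $\gamma$, and the claim is preserved.

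At termination, each of the $C$ TAs assigned by $\mu$ is still eligible for her course, so she lies in some $A_x(p)$. Also $|A_x(p)|\le c_x$ for every $x$. Thus equality holds for every $x$, and the algorithm returns a solution that assigns the same TAs as $\mu$. ∎

Next we allow a few tied courses. Let $\mathsf{max}_{\mathsf{val}}$ be the largest value that a course gives to a TA.

**Theorem 3.** *MEFE-Matching can be solved in time $O^*((m\cdot\mathsf{max}_{\mathsf{val}})^{O(s)})$, and $(1-\varepsilon)$-approximated in time $O^*((m/\varepsilon)^{O(s)})$.*

*Proof.* Try all of the at most $m^s$ ways to choose an occurring grade as the cutoff of each tied course. Let $o_t$ be the best utility of $t$ for a tied course for which she is eligible, or 0 if there is none.

Form a *residual instance* on the courses $X\setminus S$, keeping a pair $(t,x)$ acceptable only if $u_t(x)>o_t$. Run Algorithm 1 on it. If it returns a matching $\nu$, let $T'$ consist of the TAs with $o_t>0$ whom $\nu$ leaves unassigned.

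We then try to assign every $t\in T'$ to a tied course of utility $o_t$ for which she is eligible, so that all tied courses are filled and satisfied. A dynamic program decides this by processing $T'$ one TA at a time, recording the size and total value of each tied course. It has at most $(m+1)^s(m\cdot\mathsf{max}_{\mathsf{val}}+1)^s$ states per step.

Suppose both stages succeed. Use the chosen cutoffs on $S$ and $p^\nu$ elsewhere. A TA assigned by $\nu$ has utility above $o_t$ and is eligible for no better untied course. Any other TA is eligible for no untied course of utility above $o_t$. So the combined matching respects these cutoffs and is a solution.

Conversely, let $\mu$ be a solution, and consider the choice of $p^\mu$ on $S$. A TA assigned outside $S$ has utility strictly above $o_t$, since her course is not tied. Every other TA has utility exactly $o_t$. Hence the restriction of $\mu$ to $X\setminus S$ solves the residual instance. By Theorem 2, $\nu$ exists and assigns the same TAs as this restriction. Therefore $T'=\mu^{-1}(S)$, and the dynamic program succeeds.

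For the approximation, run the dynamic program with the values $w_x$ and the targets $(J-1)c_x$, and apply (1). ∎

**Corollary 1.** *Let $\mathcal H$ be a graph class closed under subgraphs, and consider the instances whose tie graph lies in $\mathcal H$. If the graphs in $\mathcal H$ have a bounded number of edges, MEFE-Matching has a pseudo-polynomial algorithm and a fully polynomial approximation scheme. Otherwise it is NP-complete, and NP-hard to approximate within any factor, even with binary course valuations.*

*Proof.* In the first case $s$ is bounded, and Theorem 3 applies. A graph whose matching number and maximum degree are both less than $j$ has fewer than $2j^2$ edges. So in the second case $\mathcal H$ contains all matchings or all stars, and Theorem 1 applies. ∎

## 5 Parameterized (Approximation) Algorithms

Theorem 3 pays a factor $m$ for each tied course, because it guesses the cutoffs. We avoid this by guessing how to break the ties and letting Algorithm 1 find the cutoffs.

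**Theorem 4.** *MEFE-Matching is solvable in polynomial time if $s=0$. On all other instances, there are deterministic algorithms that*

*(a) solve it in time $O^*(s^{O(q)})$;*

*(b) solve it in time $O^*(q^{O(\tau s)})$;*

*(c) $(1-\varepsilon)$-approximate it in time $O^*(q^{O(s/\varepsilon)})$.*

By Theorem 1, none of these bounds can be replaced by $O^*(f(s,\tau,\varepsilon))$ unless FPT = W[1]. Unless P = NP, the factor $\tau$ cannot simply be deleted from (b), since the problem is NP-hard for two courses [JJS25, Theorem 1].

A *profile* $\rho$ gives every TA $t$ a linear order $\rho_t$ on $S$. Let $\mathcal I_\rho$ be the instance obtained from $\mathcal I$ by breaking ties between acceptable courses according to $\rho$, keeping all strict comparisons. It has no tied courses. Envy in $\mathcal I$ remains envy in $\mathcal I_\rho$, so every solution of $\mathcal I_\rho$ solves $\mathcal I$ at the same threshold.

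Given $T^*\subseteq T$ and nonempty sets $D_t\subseteq S$ for $t\in T^*$, a *selection* is a map $\sigma$ on $T^*$ with $\sigma(t)\in D_t$. A profile *realizes* $\sigma$ if $\sigma(t)$ is the $\rho_t$-first element of $D_t$ for every $t\in T^*$.

For a solution $\mu$, we take $T^*=\mu^{-1}(S)$ and $D_t=D_t(p^\mu)$. Then $|T^*|=q$. A demand with two or more elements contains only tied courses. Hence $D_t\subseteq S$ for $t\in T^*$, and $|D_t(p^\mu)|\le1$ for every other TA.

**Lemma 3.** *Let $\mu$ be a solution, with $T^*$ and $D_t$ as above, and let $k'\le k$. Suppose $\rho$ realizes a selection $\sigma$ that gives each $x\in S$ exactly $c_x$ TAs, of total value at least $k'c_x$. Then $\mathcal I_\rho$ has a solution for the threshold $k'$.*

*Proof.* Follow $\sigma$ on $T^*$ and $\mu$ elsewhere. This matching is feasible and meets the threshold $k'$. It respects $p^\mu$ in $\mathcal I_\rho$, so it is envy-free by Lemma 1. ∎

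The difficulty is that $T^*$ and the sets $D_t$ depend on the unknown solution. The next lemma builds one family of profiles that serves all possibilities.

**Lemma 4.** *Let $q\ge s\ge2$, $d\ge1$ and $\eta\ge0$ be integers. Suppose every pair $(t,x)\in T\times S$ has a label $a(t,x)\in\mathbb Z^d$, and at most $\lambda$ distinct labels occur. In time $O^*((q\lambda)^{O(d)}q^{O(\eta)})$ one can construct a family $\mathcal R$ of profiles with the following property.*

*Take any $E\subseteq T^*\subseteq T$ with $|E|\le\eta$ and $|T^*|\le q$, any nonempty sets $D_t\subseteq S$ for $t\in T^*$, and any $b\in\mathbb Q^d$. Let $P$ be the polytope of nonnegative vectors $(f_{tx})_{t\in T^*\setminus E,\ x\in D_t}$ satisfying*
$$\sum_{x\in D_t}f_{tx}=1\quad(t\in T^*\setminus E),\qquad \sum_{t,x}f_{tx}\,a(t,x)=b .$$
*If $P\neq\emptyset$, then there is $f^*\in P$ such that every selection compatible with $f^*$ is realized by some profile in $\mathcal R$. Here $\sigma$ is called compatible with $f^*$ if $\sigma(t)=x$ whenever $f^*_{tx}=1$.*

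*Proof.* We first construct the family. Let $B\ge1$ be an integer bounding the absolute values of all label entries. Put $\Delta=d!\,(2B)^d$ and $M=\Delta+2$. Give the pairs $(i,x)\in[q^2]\times S$ pairwise distinct weights $r(i,x)$ from $\{M,M^2,\dots,M^{q^2s}\}$. These weights have polynomially many bits. We enumerate three kinds of objects.

- *Hash functions.* By [FKS84], one can construct in polynomial time $O(m)$ functions $h\colon T\to[q^2]$ such that every set of at most $q$ TAs is mapped injectively by one of them.

- *Prices.* A *price equation* in the unknown $y\in\mathbb Q^d$ has the form
$$\langle y,\alpha-\alpha'\rangle=r(i,x)-r(i,x'),$$
where $\alpha,\alpha'$ are labels, $i\in[q^2]$ and $x,x'\in S$. There are at most $\lambda^2q^4$ such equations. Compute one solution of each consistent system of at most $d$ price equations, including the empty system. The resulting set $\Pi$ has size at most $(\lambda^2q^4+1)^d$.

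- *Overrides.* An override is a partial map $\varphi$ from $[q^2]$ to $S$ that is defined on at most $d+\eta$ points. There are at most $(q^3+1)^{d+\eta}$ overrides.

Each triple $(h,y,\varphi)$ with $y\in\Pi$ gives one profile of $\mathcal R$. In it, TA $t$ sorts $S$ by decreasing
$$\mathrm{score}_t(x)=r(h(t),x)-\langle y,a(t,x)\rangle ,$$
ordering equal scores arbitrarily. If $\varphi(h(t))$ is defined, she then moves that course to the front. The stated running time follows from the three counts.

We now prove the property. Fix $h$ injective on $T^*$, and let $f^*$ maximize $\sum_{t,x}r(h(t),x)f_{tx}$ over $P$.

**Claim 1.** *There is $y\in\Pi$ such that $f^*_{tx}>0$ implies that $x$ has maximum score for $t$ within $D_t$.*

*Proof.* The vectors $y$ with this property form the polyhedron $Q\subseteq\mathbb R^d$ defined by
$$\langle y,\ a(t,x)-a(t,x')\rangle\le r(h(t),x)-r(h(t),x')$$
for all $t\in T^*\setminus E$ and all $x,x'\in D_t$ with $f^*_{tx}>0$.

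By duality and complementary slackness, there are numbers $\pi_t$ and a vector $y$ with
$$\pi_t+\langle y,a(t,x)\rangle\ge r(h(t),x)\qquad(t\in T^*\setminus E,\ x\in D_t),$$
with equality whenever $f^*_{tx}>0$. This $y$ lies in $Q$, so $Q\neq\emptyset$.

A minimal face of a nonempty polyhedron is the entire solution set of some of its defining inequalities turned into equations [Sch86, Theorem 8.4]. In dimension $d$, at most $d$ of these equations suffice. For $Q$ they are price equations, so the solution computed for this system lies in $Q$. ∎

Fix such a $y$. Call $t\in T^*\setminus E$ *undecided* if at least two courses attain her maximum score within $D_t$.

**Claim 2.** *At most $d$ TAs are undecided.*

*Proof.* Suppose $t_0,\dots,t_d$ are distinct undecided TAs, and let $x_j\ne x'_j$ be two maximizers for $t_j$. Put $\delta_j=a(t_j,x_j)-a(t_j,x'_j)$. Then
$$\langle y,\delta_j\rangle=r(h(t_j),x_j)-r(h(t_j),x'_j).$$
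The $d+1$ vectors $\delta_j\in\mathbb Z^d$ have entries of absolute value at most $2B$. By Cramer's rule, there are integers $\beta_j$, not all zero, with $|\beta_j|\le\Delta$ and $\sum_j\beta_j\delta_j=0$. Consequently,
$$\sum_{j=0}^d\beta_j\bigl(r(h(t_j),x_j)-r(h(t_j),x'_j)\bigr)=0 .$$
Since $h$ is injective on $T^*$, the $2(d+1)$ weights in this sum are distinct powers of $M$. Let $M^i$ be the largest one with a nonzero coefficient. The remaining terms have total absolute value at most $\Delta(M^i-1)/(M-1)<M^i$. So the sum is nonzero, a contradiction. ∎

Let $\sigma$ be compatible with $f^*$. Define $\varphi(h(t))=\sigma(t)$ for the undecided TAs and the TAs in $E$. By injectivity and Claim 2, this is an override.

Consider the profile given by $(h,y,\varphi)$. Each undecided TA, and each TA in $E$, ranks her course under $\sigma$ first. Any other $t\in T^*$ is unaffected by $\varphi$ and has a unique maximizer $x\in D_t$. Claim 1 gives $f^*_{tx}=1$, and hence $x=\sigma(t)$. So this profile realizes $\sigma$. ∎

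**Proof of Theorem 4.** The case $s=0$ is Theorem 2. Otherwise, each algorithm builds a family of profiles and runs Algorithm 1 on every $\mathcal I_\rho$. It uses the threshold $k$ in (a) and (b), and $(1-\varepsilon)k$ in (c). It returns any matching found, and reports NO if all runs fail.

A returned matching is always valid. So fix a solution $\mu$, with its set $T^*$ and demands $D_t$. It suffices to find a profile in the family to which Lemma 3 applies.

*Part (a).* By [NSS95], one can construct in time $O^*(2^{O(q)})$ a family of functions $h\colon T\to[q]$ such that every set of $q$ TAs is mapped injectively by some member. For each $h$ and each map $\varphi\colon[q]\to S$, take a profile in which every TA $t$ ranks $\varphi(h(t))$ first.

When $h$ is injective on $T^*$, some $\varphi$ has $\varphi(h(t))=\mu(t)$ for all $t\in T^*$. That profile realizes the restriction of $\mu$ to $T^*$. Since $s\ge2$, there are $O^*(2^{O(q)}s^q)=O^*(s^{O(q)})$ profiles.

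*Part (b).* A *bin* is a pair consisting of a tied course and one of its positive values. Let $d\le\tau s$ be the number of bins. If $d>q$, part (a) is already fast enough.

Otherwise, label each acceptable pair $(t,x)$ by the unit vector of the bin $(x,v_x(t))$, and each unacceptable pair by 0. Apply Lemma 4 with $\eta=0$ and $\lambda\le q+1$. This takes time $O^*(q^{O(\tau s)})$.

For the analysis, take $E=\emptyset$ and $b=\sum_{t\in T^*}a(t,\mu(t))$, so that $\mu$ gives a point of $P$. The constraint matrix of $P$ is the incidence matrix of a bipartite graph between TAs and bins, so $P$ is integral. Write $f^*$ as a convex combination of integral points of $P$. Any point with a positive coefficient is a selection compatible with $f^*$.

This selection puts as many TAs in each bin as $\mu$ does. It therefore preserves the size and the total value of every tied course. By Lemma 4, some profile in the family realizes it.

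*Part (c).* Use $J$ and $w_x$ from Section 2, and let $\mathbf e_x\in\mathbb Z^S$ be the unit vector of $x$. For every $\theta\in\{0,\dots,q^2\}^S$, apply Lemma 4 with $\eta=Js$ and the labels
$$a(t,x)=\bigl(\mathbf e_x,\ \ w_x(t)\,\mathbf e_x,\ \ \mathbf 1[w_x(t)>\theta_x]\bigr)\in\mathbb Z^{2s+1}.$$
Take the union of the resulting families. Since $\lambda\le s(Jq+1)$, the total time is
$$O^*\bigl((Jq)^{O(s)}q^{O(Js)}\bigr)=O^*\bigl(q^{O(s/\varepsilon)}\bigr).$$

For $x\in S$, put $\omega_x=w_x(\mu^{-1}(x))$. By (1) and the definition of $w_x$,
$$(J-1)c_x\le\omega_x\le Jc_x^2 .$$
So the vector with $\theta_x=\lfloor\omega_x/J\rfloor$ is among those tried. Fix this vector, and let
$$E=\{t\in T^*: w_{\mu(t)}(t)>\theta_{\mu(t)}\},\qquad b=\sum_{t\in T^*\setminus E}a(t,\mu(t)).$$
A member of $E$ assigned to $x$ has rounded value above $\omega_x/J$, so $|E|\le Js$. Again $\mu$ gives a point of $P$, and Lemma 4 supplies $f^*$. For every $x\in S$,
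$$\sum_t f^*_{tx}=|\mu^{-1}(x)\setminus E|,\qquad \sum_t f^*_{tx}\,w_x(t)=w_x(\mu^{-1}(x)\setminus E).$$
The last coordinate of $b$ is 0, so $f^*_{tx}>0$ implies $w_x(t)\le\theta_x$.

We round $f^*$ by the method of [ST93]. For each $x$, arrange the positive masses $f^*_{tx}$ in order of nonincreasing $w_x(t)$. Cut this sequence into $|\mu^{-1}(x)\setminus E|$ consecutive *slots* of mass 1, splitting a TA's mass where necessary. This gives a fractional perfect matching between $T^*\setminus E$ and the slots, so its support contains a perfect matching.

Let $\sigma$ send every $t\in T^*\setminus E$ to the course of her slot in this perfect matching, and let $\sigma=\mu$ on $E$. Then $\sigma$ is compatible with $f^*$ and gives each tied course $x$ exactly $c_x$ TAs.

The TA matched to a slot of $x$ has rounded value at least the mass-weighted average of the next slot. The average of the first slot is at most $\theta_x$. Hence the rounding costs $x$ at most $\theta_x$:
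$$w_x(\sigma^{-1}(x))\ \ge\ \omega_x-\theta_x\ \ge\ (1-1/J)(J-1)c_x .$$
By (1),
$$v_x(\sigma^{-1}(x))\ \ge\ (1-1/J)^2kc_x\ \ge\ (1-\varepsilon)kc_x .$$
Some profile in the family realizes $\sigma$, and Lemma 3 applies with $k'=(1-\varepsilon)k$. ∎

Lemma 4 also applies to the classical Hospitals/Residents problem. Proofs of statements marked ♣ are in the appendix.

**Corollary 2 (♣).** *Consider a Hospitals/Residents instance with ties only in the residents' lists. Suppose $s\ge2$ hospitals occur in ties, and their capacities are positive with sum $q$. Then a maximum-size weakly stable matching can be found in time $O^*(q^{O(s)})$.*

When most seats belong to tied courses, the following bound is better than Theorem 4(a).

**Theorem 5 (♣).** *Every instance of MEFE-Matching can be solved in time $O^*(2^{O(C)})$. This is at most $O^*(2^{O(m)})$, and it is $O^*(2^{O(n)})$ for constant capacities.*

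## 6 Conclusion

The exponential cost of MEFE-Matching can be confined to the courses between which some TA is indifferent. The rest of the instance, including equal grades, contributes only a polynomial factor.

Two questions remain open. Can the bound $s^{O(q)}$ be lowered to $2^{O(q)}$ for arbitrary values? Is there a $(1-\varepsilon)$-approximation in time $O^*((q/\varepsilon)^{O(s)})$, which would combine the strengths of Theorems 3 and 4(c)?

## Appendix: Missing Proofs of Section 5

An acceptable resident–hospital pair *blocks* a matching if the resident is unassigned or strictly prefers the hospital, and the hospital has a free seat or strictly prefers her to one of its assignees. A matching is (weakly) stable if no pair blocks it.

We use three standard facts about strict preferences [GI89]. All stable matchings match the same agents. They correspond bijectively to the stable matchings of the one-to-one instance obtained by cloning seats. They can be listed in polynomial time per matching.

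**Proof of Corollary 2.** Treat residents as TAs and hospitals as courses, encoding the hospitals' rankings as distinct positive grades. Apply Lemma 4 with $a(t,x)=\mathbf e_x$, $d=\lambda=s$ and $\eta=0$. For each profile, break the ties and run deferred acceptance [GS62]. Every resulting matching is weakly stable in the original instance, and we return a largest one.

Let $\mu$ be a maximum weakly stable matching. Set $p_x$ to the lowest grade of an assignee if $x$ is full, and to 0 otherwise. By weak stability, $\mu$ respects $p$. Take $T^*=\mu^{-1}(S)$, which has at most $q$ members, and $D_t=D_t(p)$. The integrality argument of Theorem 4(b) gives a profile in the family that realizes a selection with the same hospital sizes as $\mu$.

Let $\mu'$ follow this selection on $T^*$ and $\mu$ elsewhere. It respects $p$ in the tie-broken instance. A resident who prefers $x$ to her assignment in that instance is therefore ineligible for $x$. Then $x$ is full, and all its assignees are ranked above her. So $\mu'$ is stable there, and deferred acceptance returns a matching of size $|\mu'|=|\mu|$. ∎

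**Proof of Theorem 5.** Break all ties in utilities and grades arbitrarily, and let each course rank its acceptable TAs by grade. Following the idea of [MT26], list the stable matchings for every capacity vector $c'\in\mathbb Z_{\ge0}^X$ with sum $C$. Since $n\le C$, there are at most $4^C$ such vectors.

To count the stable matchings for one vector, clone the seats, delete the agents who are never matched, and complete the lists by appending the missing agents. Every stable matching remains stable, and there are at most $C$ agents on each side. A stable marriage instance of this size has $2^{O(C)}$ stable matchings [KOW18]. So the whole list is produced in time $O^*(2^{O(C)})$.

For each listed matching $\nu$, put $U_t=u_t(\nu(t))$. Call a pair $(t,x)$ *allowed* if $u_t(x)=U_t>0$ and no TA $t'$ has both $u_{t'}(x)>U_{t'}$ and $g_{t'}(x)\ge g_t(x)$. A feasible matching with utility vector $U$ is envy-free exactly when all its pairs are allowed.

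At most $C$ TAs have $U_t>0$. We need to partition them among the courses so that each $x$ receives $c_x$ allowed TAs of total value at least $kc_x$. A dynamic program over subsets, adding one course at a time, decides this in time $O^*(3^C)$. Thus it finds a solution with utility vector $U$ whenever one exists.

It remains to show that the utility vector of every solution $\mu$ is considered. Let $\nu$ send each TA with nonempty demand $D_t(p^\mu)$ to its first element in her tie-broken order. Then $\nu$ assigns $C$ TAs and has the same utility vector as $\mu$. Put $c'_x=|\nu^{-1}(x)|$.

If $t$ prefers an acceptable course $x$ to $\nu(t)$ in the tie-broken order, then she is ineligible for $x$ under $p^\mu$. Under the capacities $c'$, the course $x$ has no free seat, and all its assignees have strictly higher grades than $t$. Hence $\nu$ is stable for $c'$ and appears in the list. ∎
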